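# How Much a Converging Gradient-based Learner Reveals About Her Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who watches an agent learn by policy gradient can estimate the agent's reward weights from her trajectories. With $n$ trajectories per policy, the known guarantee is an error of order $n^{-1/2}$. We determine how far $m$ learning steps can lower this error. We consider smooth policy classes, such as linear Gaussian policies, and a learner who takes small exact gradient steps with known learning rates and converges to a nondegenerate local maximum.

Apart from a borderline case, we prove that for fixed $n$ at most $N$ directions of the weight vector can be estimated consistently, whatever the environment and the reward features. For constant learning rates, $N$ is the number of policy parameters. For rates $1/(A+bt)$, it is a count of lattice points determined by $b$ and the Hessian spectrum at the limit. With $q>N$ features, the order $n^{-1/2}$ cannot be improved even by infinitely many steps. With $q\le N$, the error is at least $n^{-1/2}m^{\rho_q-1/2}$ up to logarithms, for an explicit $\rho_q$. A least-squares estimator attains the locally optimal error whenever noise-free data would identify the weights. We also construct environments in which the count and the exponents are exact.

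## 1 Introduction

Inverse Reinforcement Learning (IRL) tries to explain behavior by a reward function. An expert gives limited evidence for this task. If her policy has $d$ parameters, its stationarity imposes only $d$ linear equations on the reward weights [1]. The Learning from a Learner setting [2] promises more, since every update of the policy is a further constraint.

Ramponi, Drappo and Restelli [3] developed this idea for a learner who follows the policy gradient. Their algorithm, LOGEL, clones each policy from $n$ trajectories and regresses the parameter increments on estimated Jacobians. For linear Gaussian policies and one update, they bound the error by $O(n^{-1/2})$. Their analysis of $m$ updates assumes that the policy parameters are observed. It leaves open what a long learning process is worth to an observer who sees only trajectories.

Two effects compete. The observer collects about $nm$ trajectories, which suggests an error of $(nm)^{-1/2}$. But a converging learner generates most of them from almost the same policy.

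We resolve this competition for smooth policy classes and exact-gradient learners who converge to a nondegenerate local maximum (Assumptions 1–3). Let $\lambda_1\le\dots\le\lambda_d$ be the curvatures of the return at the limit, and let the learning rates be $1/(A+bt)$.

- If $b<2\lambda_1$, which includes constant rates, an infinite run with fixed $n$ determines locally only the $d$ equations that an expert would give.
- As $b$ passes $2\lambda_1$, higher derivatives of the return can become identifiable. The thresholds are the numbers $2(k_1\lambda_1+\dots+k_d\lambda_d)$ with nonnegative integers $k_i$. We exclude the thresholds themselves.
- For every $b$, the number of identifiable directions is at most a number $N$ that depends only on $b$ and the curvatures. For large $b$, $N\sim(b/2)^d/(d!\,\lambda_1\cdots\lambda_d)$.

The lower bounds hold around every run that satisfies the assumptions, so they do not depend on a specially designed environment.

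Section 3 states the model. Section 4 gives the lower bounds, and Section 5 a variant of LOGEL that matches them. Section 7 constructs environments that attain the count $N$. Proofs are in Appendix A.

## 2 Preliminaries

We consider a **Markov Decision Process** (MDP) with discount factor $\gamma\in[0,1)$ and policies $\pi_\theta$, $\theta\in\mathbb R^d$. The law of a length-$T$ trajectory under $\pi_\theta$ is $P_\theta$. The reward is $\omega^\top\phi(s,a)$, with bounded features $\phi$ and weights $\omega\in\mathbb R^q$.

The **feature expectations** and the **return** are
$$\psi(\theta)=\mathbb E_\theta\sum_{h=0}^{H-1}\gamma^h\phi(s_h,a_h),\qquad J(\theta,\omega)=\omega^\top\psi(\theta),$$
where $H=T$ or $H=\infty$. The policy gradient is $\nabla\psi(\theta)\omega$, with $\nabla\psi(\theta)\in\mathbb R^{d\times q}$.

**Assumption 1.** The map $\psi$ is $C^\infty$, and the following hold on each closed ball $\Theta\subset\mathbb R^d$.

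1. $\mathrm{KL}(P_\theta\|P_{\theta'})\le C_\Theta\|\theta-\theta'\|^2$.
2. There is a vector statistic $Y$ of the trajectory, with bounded fourth moments and Lipschitz mean $G(\theta)=\mathbb E_\theta Y$. There is also a $C^2$ map $\Xi$, with bounded first and second derivatives, such that $\Xi(G(\theta))=(\theta,\nabla\psi(\theta))$.

The second condition says that cloning and gradient estimation can be done from sample averages. Only the upper bounds use it.

**Lemma 2.1.** *Assumption 1 holds for linear Gaussian policies $\mathcal N(\varphi(s)^\top\theta,\sigma^2I)$ if $\varphi$ is bounded and $\mathbb E_\theta\sum_{h<T}\varphi(s_h)\varphi(s_h)^\top$ is invertible for all $\theta$. If $H=T$, then $\Xi$ depends on the transition model only through a priori bounds.*

## 3 Inverse Reinforcement Learning from a converging learner

The *learner* has weights $\omega$, starts at $\theta_1$, and follows the update rule of [3]:
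$$\theta_{t+1}=\theta_t+\alpha_t\nabla\psi_t\,\omega,\qquad \nabla\psi_t:=\nabla\psi(\theta_t).\tag{1}$$
The *observer* receives independent datasets $D_1,\dots,D_{m+1}$, where $D_t$ consists of $n$ independent trajectories from $P_{\theta_t}$. She knows the policy class, the features and the learning rates, but not $\omega$ or $\theta_1$. In the lower bounds she may also know the MDP.

**Assumption 2.** The rates $\alpha_t$ are positive and nonincreasing. Either $\alpha_t=1/(A+bt)$ with $A\ge0$ and $b>0$, or $1/\alpha_t-1/\alpha_{t-1}\to0$. In the second case we put $b=0$.

The case $b=0$ includes constant rates and rates proportional to $t^{-r}$ with $0<r<1$.

**Assumption 3.** The run converges to a stationary point $\theta^*$ at which $-\nabla_\theta^2J$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. The steps satisfy $\sup_t\alpha_t\|\nabla^2_\theta J(\theta_t,\omega)\|<1$. Finally, $b/2\ne\langle k,\lambda\rangle$ for every nonzero $k\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$.

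These three assumptions are in force from now on. Constants $c,C>0$, and those implicit in $\asymp$, may depend on the MDP, the features and the run. They never depend on $n$, $m$ or the perturbation $v$ of the weights.

The central object is the Gram matrix
$$\Gamma_m=\sum_{t=1}^m\nabla\psi_t^\top\nabla\psi_t,$$
with eigenvalues $\nu_1(m)\ge\dots\ge\nu_q(m)$. The multi-step bound of [3] assumes a lower bound on the smallest eigenvalue of an estimate of this matrix.

## 4 What a converging learner hides

We first show that the information in the data is bounded by a multiple of $n\Gamma_m$. We then bound the spectrum of $\Gamma_m$ and combine the two results.

### 4.1 Learners with similar runs

Changing the weights by $v$ changes the gradient at $\theta_t$ by $\nabla\psi_tv$. These changes could accumulate over a long run. A suitable initial point prevents this, uniformly in $m$.

**Theorem 4.1.** *There is $\epsilon_0>0$ such that, for every $m$, there is a continuous map $v\mapsto\theta_1^v$ on $\{v:\|v\|^2+v^\top\Gamma_mv\le\epsilon_0^2\}$ with the following property. The learner with weights $\omega+v$, started at $\theta_1^v$, satisfies*
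$$\sum_{t=1}^{m+1}\|\theta_t^v-\theta_t\|^2\le C\,v^\top\Gamma_mv.$$
*The KL divergence between the laws of the two learners' data is at most $Cn\,v^\top\Gamma_mv$ in either direction.*

### 4.2 The spectrum of the Gram matrix

Put $\mu_i=\lambda_i/b\in(0,\infty]$, with the convention $0\cdot\infty=0$. For a nonzero multi-index $\beta\in\mathbb N^d$, define
$$\rho(\beta)=\min_{i:\,\beta_i\ge1}\langle\beta-e_i,\mu\rangle.$$
List these multi-indices as $\beta^1,\beta^2,\dots$ so that $\rho_j=\rho(\beta^j)$ is nondecreasing, and let
$$N=\#\{j:\rho_j<1/2\}.$$
If $b<2\lambda_1$, then $N=d$. For $b>0$, the minimum defining $\rho(\beta)$ is attained at the last nonzero coordinate of $\beta$, so
$$N=\sum_{i=1}^d\#\{k\in\mathbb N^i:\ k_1\lambda_1+\dots+k_i\lambda_i<b/2\}.\tag{2}$$
Comparing the last term with the volume of a simplex gives the asymptotic formula in the introduction.

We call the run *nonresonant* if those numbers $\langle k,\mu\rangle$, $k\in\mathbb N^d$, that lie below $1/2$ are pairwise distinct. This holds if $b<2\lambda_1$ or if the $\lambda_i$ are rationally independent.

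Let $x=\theta-\theta^*$, written in an orthonormal eigenbasis of the Hessian. A nonlinear change of coordinates separates the decay rates.

**Lemma 4.1.** *There are $\eta\in(0,1/2)$, polynomial local coordinates $y_i=x_i+O(\|x\|^2)$, and univariate polynomials $p_i$ such that*
$$y_i(\theta_t)=t^{-\mu_i}p_i(\log t)+O(t^{-1/2-\eta}).$$
*The first term is absent if $\mu_i>1/2$. For a nonresonant run, each $p_i$ is a constant $\xi_i$.*

We call a nonresonant run *exciting* if $\xi_i\neq0$ whenever $\mu_i<1/2$. Every run with $b<2\lambda_1$ is exciting.

Let $\ell_\beta(v)$ be the coefficient of $y^\beta$ in the Taylor series of $v^\top\psi$ at $\theta^*$. It is linear in $v$. We write $\ell_j=\ell_{\beta^j}$ and
$$V=\{v:\ell_1(v)=\dots=\ell_N(v)=0\},\qquad \dim V\ge q-N.$$
Along an exciting run, the gradient of $y^\beta$ has size $t^{-\rho(\beta)}$ when $\rho(\beta)<1/2$, and is square summable otherwise. This explains the threshold $1/2$.

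**Theorem 4.2.** *There is $K\ge0$, equal to $0$ for nonresonant runs, such that for all $m\ge2$ and $j\le q$,*
$$\nu_j(m)\le\begin{cases}C\,m^{1-2\rho_j}\log^Km,&j\le N,\\ C,&j>N.\end{cases}$$
*Moreover, $v^\top\Gamma_mv\le C\|v\|^2$ for $v\in V$. If the run is exciting, then for all $v\in\mathbb R^q$,*
$$\|v\|^2+v^\top\Gamma_mv\ \asymp\ \|v\|^2+\sum_{j=1}^Nm^{1-2\rho_j}\ell_j(v)^2.\tag{3}$$

### 4.3 Lower bounds

**Theorem 4.3.** *Let $\varepsilon_j=c\,\big(n(1+\nu_j(m))\big)^{-1/2}$, with $c$ sufficiently small.*

*(a) For every sufficiently small $v\in V$, some learner with weights $\omega+v$ generates an infinite dataset $(D_t)_{t\ge1}$ whose law is mutually absolutely continuous with the true one, for every $n$. If $v\ne0$, no estimator is consistent for both learners as $m\to\infty$ with $n$ fixed.*

*(b) For all $n\ge1$ and $m\ge2$, there is a second learner such that every estimator has error at least $\varepsilon_q$, with probability at least $1/3$, on the true learner or on the second one. Moreover,*
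$$\varepsilon_q\ge\begin{cases}c'\,n^{-1/2}\,m^{\rho_q-1/2}\log^{-K/2}m,&q\le N,\\ c'\,n^{-1/2},&q>N.\end{cases}$$

*(c) If $q>d$, there are two learners with a common initial point such that every estimator has error at least $\varepsilon_{q-d}$, with probability at least $1/3$, on one of them.*

Part (c) shows that revealing $\theta_1$ to the observer shifts the bound by at most $d$ features. All three parts remain valid when the learning rates are hidden from her, as they are in LOGEL.

**Remark 4.1.** If $b<2\lambda_1$, then $V=\ker\nabla\psi(\theta^*)$. These are exactly the perturbations that keep $\theta^*$ stationary, which is the ambiguity faced by gradient-based IRL from an expert [1]. The whole learning process gives only $O(n)$ information about them. The inequality $b<2\lambda_1$ is also the classical condition for stochastic approximation to converge at rate $t^{-1/2}$ [4].

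**Remark 4.2.** The obstruction is not the usual invariance of rewards. If $q\ge N+2$, we can take $v\in V$ orthogonal to $\omega$, so it is not a rescaling. It also applies when $\Gamma_m$ is invertible, in which case exact parameters and Jacobians would determine $\omega$. Section 7 contains such an example.

## 5 Learning from pooled trajectories

We now give an estimator that matches Theorem 4.3(b). The observer needs a closed ball $\Omega\ni\omega$, and the map $\Xi$ for a ball $\Theta$ containing all points within distance $1$ of the run. Constants may depend on these choices.

### 5.1 Recovering learner policies

Let $\bar Y_t$ be the average of $Y$ over $D_t$, and put $(\hat\theta_t,\widehat{\nabla\psi}_t)=\Xi(\bar Y_t)$.

Late policies are close to each other, so their data can be pooled. Let $\mathcal I=\{t:m/2<t\le m\}$ and $L=\lceil\sqrt{m/n}\,\rceil$. Split $\mathcal I$ into consecutive blocks of lengths between $L$ and $2L-1$. Let $\tilde Y_t$ be the average of $Y$ over the block containing $t$, and put $(\tilde\theta_t,\widetilde{\nabla\psi}_t)=\Xi(\tilde Y_t)$.

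### 5.2 Recovering reward weights

For fixed $n$, a late increment $\theta_{t+1}-\theta_t$ is much smaller than the cloning error. We therefore sum (1) against smooth weights. Define
$$\chi_{k,t}=k^{-2}\sin(2\pi kt/m)\,\mathbf 1\{t\in\mathcal I\},\qquad \chi^*_{k,t}=\frac{\chi_{k,t-1}}{\alpha_{t-1}}-\frac{\chi_{k,t}}{\alpha_t}.$$
Since $\chi_{k,m}=0$, summation by parts gives
$$\sum_{t\in\mathcal I}\chi^*_{k,t}\theta_t=\sum_{t\in\mathcal I}\chi_{k,t}\nabla\psi_t\,\omega.\tag{4}$$
We add these equations to a downweighted form of the LOGEL objective:
$$Q(w)=\sum_{t=1}^m2^{-t}\big\|\hat\theta_{t+1}-\hat\theta_t-\alpha_t\widehat{\nabla\psi}_tw\big\|^2+\frac1m\sum_{k=1}^m\Big\|\sum_{t\in\mathcal I}\big(\chi^*_{k,t}\tilde\theta_t-\chi_{k,t}\widetilde{\nabla\psi}_tw\big)\Big\|^2.\tag{5}$$

> **Algorithm 1.** Pooled least squares
>
> **Input:** datasets $D_1,\dots,D_{m+1}$ and rates $\alpha_1,\dots,\alpha_m$.
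> 1. Compute the individual and pooled estimates of Section 5.1.
> 2. Return a minimizer $\hat\omega$ of the convex quadratic (5) over $\Omega$.

The algorithm uses neither $\theta^*$, nor the curvatures, nor the coordinates $y$.

### 5.3 Theoretical analysis

**Theorem 5.1.** *There is $m_0$ such that, for all $m\ge m_0$ and $n\ge1$,*
$$\mathbb E\big[(\hat\omega-\omega)^\top\Gamma_m(\hat\omega-\omega)\big]\le C/n.$$
*The same bound holds if the data come from any deterministic sequence $\theta'_t$ with $n\sum_{t\le m+1}\|\theta'_t-\theta_t\|^2\le1$.*

**Corollary 5.1.** *The following hold for all sufficiently large $m$ and all $n\ge1$.*

*(a) If some $\Gamma_m$ is invertible, Algorithm 1 has root mean squared error $O(\varepsilon_q)$ on both learners of Theorem 4.3(b). In this sense the locally optimal error has order $(n\nu_q(m))^{-1/2}$.*

*(b) If the run is exciting, then $\mathbb E\,\ell_j(\hat\omega-\omega)^2\le Cn^{-1}m^{2\rho_j-1}$ for every $j\le N$.*

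*(c) If the run is exciting, $q\le N$, and $\ell_1,\dots,\ell_q$ are linearly independent, then the locally optimal error has order $n^{-1/2}m^{\rho_q-1/2}$.*

For an exciting run, part (b) and Theorem 4.3(a) describe exactly what can be learned near $\omega$. The observer consistently recovers $\omega$ modulo $V$, and cannot consistently recover any direction within $V$.

## 6 Related Works

Learning from a Learner was introduced in [2] for soft policy improvement. Our model is that of [3], which contains no lower bounds. Krishnamurthy and Yin [5] recover a reward from the noisy gradients of stochastic gradient agents, which is a different observation model.

The closest lower bound that we know is due to Guo et al. [6]. For bandit demonstrators, they bound the error on an arm by the inverse square root of its expected number of pulls, and match this for UCB and successive elimination. Our obstruction does not come from rarely chosen actions, since a Gaussian learner never stops exploring. Abdel Sadek et al. [7] prove impossibility results when the observer knows only that the learner has no regret, whereas our observer knows the update rule. Petriconi, Menet and Vernade [8] estimate a bandit learner's internal beliefs, and also find that convergence limits the number of informative rounds.

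The principle that square-summable differences prevent consistent estimation is classical in nonlinear regression [9]. Estimation from recursively learning agents has been studied in econometrics [10]. Belomestny, Naumov and Samsonov [11] perturb the curvature to prove lower bounds for variance estimation from an exactly observed SGD path. To our knowledge, the count (2), the exponents $\rho_j$ and the matching rates are new.

We borrow several tools. Lemma 4.1 uses Carleman linearization [12] to obtain a finite-order Poincaré–Dulac expansion. Nonresonance conditions are used in [13] to study the directions in which gradient descent converges. Theorem 4.1 combines a Hardy-type inequality with a Lyapunov–Perron fixed point. Fitting a differential equation against test functions, as in (4), is a known estimation method [14].

## 7 Examples

The following environments show that the bounds cannot be improved in terms of $b$ and the curvatures.

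There is one state, the actions lie in $\mathbb R^d$, and $\pi_\theta=\mathcal N(\theta,I)$, with $H=T=1$. Every real trigonometric polynomial $\sum_kc_ke^{\mathrm i\langle k,\theta\rangle}$ is the expectation of the bounded real feature $\sum_kc_ke^{\|k\|^2/2}e^{\mathrm i\langle k,a\rangle}$. We may therefore specify $\psi$ directly.

Fix $q>d$, rationally independent $0<\lambda_1<\dots<\lambda_d$, and $b\ge0$ satisfying the last condition of Assumption 3. Break ties in the list of multi-indices so that $\beta^{d+1}=2e_1$. Let the $j$-th coordinate of $\psi$ be
$$\sum_{i=1}^d\lambda_i\cos\theta^{(i)}\quad\text{if }j=d+1,\qquad\prod_{i=1}^d\big(\sin\theta^{(i)}\big)^{\beta^j_i}\quad\text{otherwise}.$$
The learner has $\omega=e_{d+1}$, starts at $(1,\dots,1)$, and uses $\alpha_t=1/(A+bt)$ with $A>\lambda_d$.

**Proposition 7.1.** *This instance satisfies Assumptions 1–3 with curvatures $\lambda_i$. Its run is exciting, and $\ell_1,\dots,\ell_{\min(q,N)}$ are linearly independent. Hence exactly $\min(q,N)$ directions can be estimated consistently, and Corollary 5.1(c) applies when $q\le N$.*

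The table evaluates the formulas for $d=2$, $\lambda=(1,\sqrt2)$ and $q=5$.

| $b$ | Order of $\lVert\theta_m-\theta^*\rVert$ | $N$ | Order of the observer's optimal error |
|---|---|---|---|
| 0 | geometric decay | 2 | at least $n^{-1/2}$ |
| 1 | $m^{-1}$ | 2 | at least $n^{-1/2}$ |
| 3 | $m^{-1/3}$ | 5 | $n^{-1/2}m^{\sqrt2/3-1/2}$ |
| 5 | $m^{-1/5}$ | 8 | $n^{-1/2}m^{\sqrt2/5-1/2}$ |
| 7 | $m^{-1/7}$ | 12 | $n^{-1/2}m^{\sqrt2/7-1/2}$ |

For $d=1$ and $b>0$, the coordinates of $\psi$ are $\sin\theta,\ \lambda_1\cos\theta,\ \sin^3\theta,\dots,\sin^q\theta$. A nonzero combination is a nonconstant trigonometric polynomial, so its derivative cannot vanish at all the distinct points $\theta_t\in(0,1]$. Thus $\Gamma_m$ is eventually invertible for every $q$. The learner converges at rate $m^{-\mu_1}$, while the observer's optimal error has order
$$n^{-1/2}\,m^{-\max\{0,\;1/2-(q-1)\mu_1\}}.$$
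Each additional feature costs the observer one factor of the learner's convergence rate, until further steps stop helping.

## 8 Conclusions

For a gradient learner satisfying Assumptions 1–3, the value of a long observation is limited by her learning rates and the curvatures at her limit. With more than $N$ features, no number of steps improves the order $n^{-1/2}$. With at most $N$, the gain is at most $m^{1/2-\rho_q}$ up to logarithms, and Section 7 attains it for $q>d$.

The results do not cover noisy gradient updates, exactly observed parameters, or Boltzmann learners whose parameters diverge. The constants depend on the instance. The threshold values of $b$, and matching upper bounds for unknown learning rates, remain open.

## Broader impact

Rewards inferred from learning agents may be reused in situations far from the final policy. Our results show that a very long record can leave parts of such a reward uncertain, so the total number of trajectories is a poor measure of confidence. They also show that the choice of learning rates affects how much an agent discloses about her preferences.

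## A Proofs and derivations

Throughout, $x_t=\theta_t-\theta^*$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, and $b_t=1/\alpha_t-1/\alpha_{t-1}$. Thus $b_t\to b$ and $1/\alpha_t\le Ct$. The norm of a finite sequence is its Euclidean norm.

### A.1 Preliminaries

We use three standard results.

- **Pinsker's inequality.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **Le Cam's two-point bound.** If two parameters are at distance $2\varepsilon$ and their laws satisfy $\mathrm{TV}\le1/3$, every estimator has error at least $\varepsilon$ with probability at least $1/3$ under one of them.
- **The Borsuk–Ulam theorem.** A continuous map from a sphere in $\mathbb R^{d+1}$ to $\mathbb R^d$ takes equal values at some antipodal pair.

**Proof of Lemma 2.1.** Let
$$U=\sigma^{-2}\sum_{h<T}\varphi(s_h)a_h,\qquad W=\sigma^{-2}\sum_{h<T}\varphi(s_h)\varphi(s_h)^\top.$$
Then $dP_\theta/dP_0=\exp(\theta^\top U-\theta^\top W\theta/2)$. Under $P_\theta$, the score $U-W\theta$ is a sum of $T$ terms, each a bounded matrix times a fresh standard Gaussian vector. It has mean zero and moments of all orders. Hence
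$$\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12(\theta-\theta')^\top\mathbb E_\theta[W](\theta-\theta'),\qquad\theta=(\mathbb E_\theta W)^{-1}\mathbb E_\theta U.$$
Differentiating the analogous density for $h+1$ steps bounds the derivatives of order $r$ of $\mathbb E_\theta\phi(s_h,a_h)$ by $C_r(h+1)^r$. These bounds are summable against $\gamma^h$, so $\psi$ is smooth.

Put $\Phi=\sum_{h<T}\gamma^h\phi(s_h,a_h)$. Let $Y$ list the entries of $U$ and $W$ and their products with the entries of $\Phi$. Its fourth moments are bounded on $\Theta$, and $G$ is smooth. The display expresses $\theta$ as a smooth function of $G(\theta)$.

If $H=T$, then $\nabla\psi(\theta)=\mathbb E_\theta[(U-W\theta)\Phi^\top]$ is also an explicit smooth function of $G(\theta)$. If $H=\infty$, compose $\nabla\psi$ with the formula for $\theta$. Multiplying by a smooth cutoff equal to one on $G(\Theta)$ gives $\Xi$. Choosing the cutoff requires only an upper bound on $\|G\|$ and a lower bound on $\mathbb E_\theta W$. ∎

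**Lemma A.1.** *If $b>0$, then $\|x_t\|=O(t^{-\mu_1/2})$. If $b=0$, then $\|x_t\|$ decays faster than every power of $t$. In both cases $\|\theta_{t+1}-\theta_t\|\le C/t$.*

*Proof.* We have $x_{t+1}=(I-\alpha_t\Lambda)x_t+O(\alpha_t\|x_t\|^2)$, and Assumption 3 gives $\limsup\alpha_t\lambda_d<1$. So $\|x_{t+1}\|\le(1-\alpha_t\lambda_1/2)\|x_t\|$ for large $t$. Multiply these inequalities, noting that $t\alpha_t\to\infty$ when $b=0$. The last claim follows from $\|\theta_{t+1}-\theta_t\|\le C\alpha_t\|x_t\|$. ∎

### A.2 Proofs of Section 4

**Lemma A.2.** *There are $t_*\ge2$ and $C_0$ such that, whenever $t_*\le t_0\le m$, there is a linear map $\mathcal T:(g_t)_{t=t_0}^m\mapsto(\delta_t)_{t=t_0}^{m+1}$ of norm at most $C_0$ whose output satisfies*
$$\delta_{t+1}=\delta_t+\alpha_t(g_t-\Lambda\delta_t).$$

*Proof.* We treat one coordinate, with eigenvalue $\lambda$. Take $t_*$ large enough that $\alpha_t\lambda_d<1$ for $t\ge t_*$. Squaring the recursion, dividing by $\alpha_t$ and summing gives
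$$\frac{\delta_{m+1}^2}{\alpha_m}-\frac{\delta_{t_0}^2}{\alpha_{t_0-1}}=\sum_{t=t_0}^m\Big[(b_t-2\lambda)\delta_t^2+2\delta_tg_t+\alpha_t(g_t-\lambda\delta_t)^2\Big].$$
Assumption 3 excludes $2\lambda=b$.

If $2\lambda<b$, set $\delta_{m+1}=0$ and solve backward. The left side is nonpositive and $b_t=b$. Hence $(b-2\lambda)\|\delta\|^2\le2\|\delta\|\|g\|$.

If $2\lambda>b$, set $\delta_{t_0}=0$ and solve forward. The left side is nonnegative, so
$$\sum_{t=t_0}^m(2\lambda-b_t-2\alpha_t\lambda^2)\delta_t^2\le2\sum_{t=t_0}^m|\delta_tg_t|+2\alpha_1\|g\|^2.$$
The coefficient on the left has a positive lower limit. For $b>0$ it tends to $2\lambda-b$, and for $b=0$ we use $\limsup\alpha_t\lambda<1$. After enlarging $t_*$, Cauchy–Schwarz gives $\sum_{t\le m}\delta_t^2\le C\|g\|^2$. Finally, $|\delta_{m+1}|\le|\delta_m|+\alpha_1|g_m|$. ∎

**Proof of Theorem 4.1.** Put
$$g_t=\nabla\psi_tv,\qquad h_t(\delta)=\big(\nabla\psi(\theta_t+\delta)-\nabla\psi_t\big)(\omega+v).$$
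Then $\sum_{t\le m}\|g_t\|^2=v^\top\Gamma_mv$ and $h_t(0)=0$. The sequence $\theta_t+\delta_t$ obeys (1) with weights $\omega+v$ exactly when
$$\delta_{t+1}=\delta_t+\alpha_t\big(g_t+h_t(\delta_t)\big).\tag{6}$$

The derivative of $h_t$ is $\nabla^2_\theta J(\theta_t+\delta,\omega+v)$. By Assumption 3 we can fix $t_0\ge t_*$, $r\in(0,1]$ and $\kappa<1$ such that, for $\|v\|,\|\delta\|\le r$:

- $\delta\mapsto h_t(\delta)+\Lambda\delta$ is $1/(2C_0)$-Lipschitz for $t\ge t_0$;
- $\alpha_th_t$ is $\kappa$-Lipschitz for every $t$.

Suppose first that $m\ge t_0$. On sequences indexed by $t_0,\dots,m+1$, consider
$$\delta\mapsto\mathcal T\big((g_t+h_t(\delta_t)+\Lambda\delta_t)_t\big).$$
On the ball of radius $r$, this map is $1/2$-Lipschitz and its value has norm at most $C_0\|g\|+\|\delta\|/2$. If $\epsilon_0\le\min\{r,r/(2C_0)\}$, it has a unique fixed point in that ball. The fixed point solves (6) and satisfies $\|\delta\|\le2C_0\|g\|$. If $m<t_0$, simply put $\delta_{m+1}=0$.

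We extend the solution backward to $t=1$ by solving
$$\delta_t=\delta_{t+1}-\alpha_tg_t-\alpha_th_t(\delta_t).$$
The right side is a contraction of the ball of radius $r$ as long as $\|\delta_{t+1}\|+\alpha_t\|g_t\|\le(1-\kappa)r$. Its fixed point satisfies
$$\|\delta_t\|\le\frac{\|\delta_{t+1}\|+\alpha_t\|g_t\|}{1-\kappa}.$$
There are fewer than $t_0$ such steps. So one sufficiently small $\epsilon_0$ permits all of them for every $m$, and $\sum_{t\le m+1}\|\delta_t\|^2\le Cv^\top\Gamma_mv$.

Set $\theta_1^v=\theta_1+\delta_1$. Fixed points of uniform contractions depend continuously on parameters, so this map is continuous. Both runs lie in a fixed ball up to step $m+1$. Assumption 1 and additivity of KL divergence give the last claim. ∎

We prove Lemma 4.1 together with the following statement.

**Lemma A.3.** *There are a finite set $S\subset[0,1/2)$ and an integer $K_0$ with the following property. Let*
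$$\mathcal F=\mathrm{span}\{u\mapsto u^{-s}\log^ju:\ s\in S,\ 0\le j\le K_0\}.$$
*For every smooth $f$ there is $F\in\mathcal F$ with $f(\theta_t)=F(t)+O(t^{-1/2-\eta})$.*

**Proof of Lemmas 4.1 and A.3.** If $b=0$, both follow from Lemma A.1 with $y=x$ and $S=\{0\}$. Suppose $b>0$. Fix an integer $R\ge1$ with $(R+1)\mu_1\ge2$, so that $\|x_t\|^{R+1}=O(1/t)$.

*A linear recursion.* Let $\mathcal P$ be the space of polynomials in $x$ of degree at most $R$. For $p\in\mathcal P$, let $\mathcal Lp$ be the degree-$R$ Taylor polynomial of
$$-b^{-1}\big\langle\nabla_\theta J(\theta^*+x,\omega),\nabla p(x)\big\rangle.$$
Then $\mathcal Lx^k$ equals $\langle k,\mu\rangle x^k$ plus terms of higher degree. The eigenvalues of $\mathcal L$ are therefore the numbers $\langle k,\mu\rangle$ with $|k|\le R$, and none equals $1/2$. Let $S$ be the set of those below $1/2$. Choose $\eta\in(0,1/2)$ so that all the others exceed $1/2+\eta$.

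Let $z_t$ be the functional $p\mapsto p(x_t)$, written as a row vector, and let $u^{\mathcal L}=\exp(\mathcal L\log u)$. Taylor's formula and $b\alpha_t=1/t+O(t^{-2})$ give $z_{t+1}=z_t(I-\mathcal L/t)+O(t^{-2})$. Since $z_t$ is bounded, we can write
$$z_{t+1}=z_t\Big(\frac t{t+1}\Big)^{\mathcal L}+E_t,\qquad\|E_t\|\le Ct^{-2}.$$
Iterating,
$$z_t=z_1t^{-\mathcal L}+\sum_{r<t}E_r\Big(\frac{r+1}t\Big)^{\mathcal L}.\tag{7}$$

*Spectral components.* Let $\Pi_s$ be the spectral projection onto the generalized eigenspace of the eigenvalue $s$. Then $u^{\mathcal L}\Pi_s$ is $u^s$ times a polynomial in $\log u$ of degree at most $K_0=\dim\mathcal P$.

If $s>1/2$, then $\|u^{\mathcal L}\Pi_s\|\le Cu^{1/2+\eta}$ for $u\le1$. Since $\sum_r r^{-3/2+\eta}<\infty$, equation (7) gives $z_t\Pi_s=O(t^{-1/2-\eta})$.

If $s<1/2$, then $\|u^{\mathcal L}\Pi_s\|\le Cu^{1/2}$ for $u\ge1$. Hence $\zeta_s=z_1\Pi_s+\sum_{r\ge1}E_r(r+1)^{\mathcal L}\Pi_s$ converges, and
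$$z_t\Pi_s=\zeta_st^{-\mathcal L}-\sum_{r\ge t}E_r\Big(\frac{r+1}t\Big)^{\mathcal L}\Pi_s=\zeta_st^{-\mathcal L}+O(1/t).$$
Summing over $s$ proves Lemma A.3 for polynomials in $\mathcal P$. Along the run, a smooth function differs from its degree-$R$ Taylor polynomial by $O(1/t)$, so the general case follows.

*The coordinates.* Define $y_i$ by applying $\Pi_{\mu_i}$ to the $i$-th coordinate function $x_i$. Let $\mathcal P_j\subset\mathcal P$ consist of the polynomials with no terms of degree below $j$. These subspaces are invariant under $\mathcal L$, which acts as $\mathrm{diag}(\mu)$ on $\mathcal P_1/\mathcal P_2$. Since $\Pi_{\mu_i}$ is a polynomial in $\mathcal L$, it follows that $y_i-x_i\in\mathcal P_2$. The two estimates above give the stated expansion of $y_i(\theta_t)$.

Finally, suppose the run is nonresonant and $\mu_i<1/2$. Then $\mu_i$ is not an eigenvalue of $\mathcal L$ on $\mathcal P_2$. The polynomial $(\mathcal L-\mu_i)y_i$ lies in both $\mathcal P_2$ and the range of $\Pi_{\mu_i}$, so it is zero. Thus $t^{-\mathcal L}y_i=t^{-\mu_i}y_i$, and $p_i$ is constant. ∎

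**Proof of Theorem 4.2.** Let $f_v$ be $v^\top\psi$ expressed in the coordinates $y$. For large $t$,
$$\|\nabla\psi_tv\|\asymp\|\nabla_yf_v(y(\theta_t))\|.$$
The finitely many earlier steps contribute $O(\|v\|^2)$ to $v^\top\Gamma_mv$.

Expand $\partial_if_v$ to degree $R$, taking $R=0$ if $b=0$, and substitute Lemma 4.1. Monomials $y^k$ with $\langle k,\mu\rangle>1/2$ are $O(t^{-1/2-\eta})$ by the choice of $\eta$. Every $k$ with $\langle k,\mu\rangle<1/2$ has $|k|\le R$. Therefore
$$\partial_if_v(y(\theta_t))=\sum_{\langle k,\mu\rangle<1/2}(k_i+1)\,\ell_{k+e_i}(v)\,t^{-\langle k,\mu\rangle}\prod_{l:\,k_l>0}p_l(\log t)^{k_l}+O\big(t^{-1/2-\eta}\|v\|\big).\tag{8}$$
In each term, $\rho(k+e_i)\le\langle k,\mu\rangle<1/2$. The squared remainders sum to $O(\|v\|^2)$.

For $j\le N+1$, let $V_j$ be the common kernel of $\ell_1,\dots,\ell_{j-1}$. Its codimension is at most $j-1$. If $j\le N$ and $v\in V_j$, every surviving term in (8) has $\langle k,\mu\rangle\ge\rho_j$. Summing squares gives
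$$v^\top\Gamma_mv\le C\|v\|^2m^{1-2\rho_j}\log^Km,$$
with $K=0$ when the $p_l$ are constant. If $v\in V_{N+1}=V$, no term survives, and $v^\top\Gamma_mv\le C\|v\|^2$. The Courant–Fischer theorem now gives the eigenvalue bounds.

Suppose the run is exciting. Summing the squares of (8) gives the upper bound in (3). For the lower bound, the functions $u^{-\langle k,\mu\rangle}$ with $\langle k,\mu\rangle<1/2$ are linearly independent on $[1/2,1]$. Their discrete Gram matrices converge to a positive definite matrix. So, for large $m$ and all coefficients $c_k$,
$$\sum_{m/2<t\le m}\Big(\sum_kc_kt^{-\langle k,\mu\rangle}\Big)^2\ge c\sum_kc_k^2\,m^{1-2\langle k,\mu\rangle}.$$
Apply this to (8) for each $i$. All the products $\prod_l\xi_l^{k_l}$ are nonzero. Each $\beta^j$ with $j\le N$ equals $k+e_i$ for some pair with $\langle k,\mu\rangle=\rho_j$. This proves (3) for large $m$. For bounded $m$, both sides are comparable to $\|v\|^2$. ∎

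**Proof of Theorem 4.3.**

(a) By Theorem 4.2, a sufficiently small $v\in V$ is admissible in Theorem 4.1 for every $m$. The resulting initial points are bounded, so a subsequence converges as $m\to\infty$. Each iterate is continuous in the initial point. By Fatou's lemma, the run $\theta'_t$ started at the limit satisfies
$$\sum_{t\ge1}\|\theta'_t-\theta_t\|^2\le C\|v\|^2.$$
The two infinite product laws thus have KL divergence at most $Cn\|v\|^2$ in both directions, and are mutually absolutely continuous. An estimator that converges in probability to $\omega$ under one law does so under the other.

(b) Let $v$ be an eigenvector of $\Gamma_m$ for $\nu_q(m)$, with norm $2\varepsilon_q$. Then $\|v\|^2+v^\top\Gamma_mv=4c^2/n$. For small $c$, Theorem 4.1 and Pinsker's inequality give a second learner with
$$n\sum_{t\le m+1}\|\theta_t^v-\theta_t\|^2\le1,\qquad\mathrm{TV}\le1/6.\tag{9}$$
Le Cam's bound proves the first claim, and Theorem 4.2 gives the bounds on $\varepsilon_q$.

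(c) Consider the sphere of radius $\varepsilon_{q-d}$ in the span of orthonormal eigenvectors for $\nu_{q-d}(m),\dots,\nu_q(m)$. Every $v$ on it has $\|v\|^2+v^\top\Gamma_mv\le c^2/n$, so (9) holds. By Borsuk–Ulam, $\theta_1^v=\theta_1^{-v}$ for some such $v$. The laws of these two learners are within total variation $1/3$, and their weights are at distance $2\varepsilon_{q-d}$. Apply Le Cam's bound. ∎

### A.3 Proofs of Section 5

Let the data come from a sequence $\theta'_t$ as in Theorem 5.1. This includes the case $\theta'_t=\theta_t$.

**Lemma A.4.** *For deterministic weights $|c_t|\le1$,*
$$\mathbb E\Big\|\sum_{t\in\mathcal I}c_t\big(\Xi(\tilde Y_t)-\Xi(G(\theta_t))\big)\Big\|^2\le Cm/n.$$

*Proof.* Put $M_t=\mathbb E\tilde Y_t$ and write
$$\Xi(\tilde Y_t)-\Xi(G(\theta_t))=\big[\Xi(M_t)-\Xi(G(\theta_t))\big]+D\Xi(M_t)(\tilde Y_t-M_t)+O(\|\tilde Y_t-M_t\|^2).$$
We bound the three weighted sums in $L^2$.

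By Lemma A.1, $\theta_t$ varies by at most $C(L-1)/m$ within a block. The first sum is therefore at most
$$C(L-1)+C\sum_{t\in\mathcal I}\|\theta'_t-\theta_t\|\le C\sqrt{m/n}.$$

The second sum consists of at most $nm$ independent centered terms, one for each trajectory, with coefficients of norm at most $C/n$. Its second moment is at most $Cm/n$.

Each $\tilde Y_t$ averages at least $nL$ independent variables with bounded fourth moments, so $\mathbb E\|\tilde Y_t-M_t\|^4\le C(nL)^{-2}$. The third sum has $L^2$ norm at most $Cm/(nL)\le C\sqrt{m/n}$. ∎

Write $Q(w)=\|\hat z-\hat Xw\|^2$. Define $z$ and $X$ by replacing every estimate in (5) with $\theta_t$ or $\nabla\psi_t$. Equations (1) and (4) give $z=X\omega$. With $g_t=\nabla\psi_tv$,
$$\|Xv\|^2=\sum_{t\le m}2^{-t}\alpha_t^2\|g_t\|^2+\frac1m\sum_{k\le m}\Big\|\sum_{t\in\mathcal I}\chi_{k,t}g_t\Big\|^2.\tag{10}$$

**Lemma A.5.** *For all sufficiently large $m$ and all $v$, we have $v^\top\Gamma_mv\le C\|Xv\|^2$.*

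*Proof.* The kernels of $\Gamma_m$ decrease, so they equal a fixed subspace $V_0$ from some $m$ on. Both sides depend only on $v$ modulo $V_0$, so assume $v\perp V_0$. A fixed number of terms in the first sum of (10) then gives $\|v\|^2\le C\|Xv\|^2$.

Apply Lemma A.3 to the entries of $\nabla\psi$. The space $\mathcal F$ is invariant under dilations, so
$$g_t=F(t/m)+O(t^{-1/2-\eta}\|v\|)$$
for some $F\in\mathcal F^d$ depending on $m$ and $v$. Fix a norm on $\mathcal F^d$. There is $s'<1/2$ with $\|F(u)\|\le C\|F\|u^{-s'}$ on $(0,1]$. Hence
$$v^\top\Gamma_mv\le Cm\|F\|^2+C\|v\|^2.$$

The functions $\sin(2\pi ku)$, $k\ge1$, are complete in $L^2[1/2,1]$. Since $\mathcal F$ has finite dimension, there is $k_0$ such that the integrals against the first $k_0$ of them determine $F$. The Riemann sums of these integrals converge uniformly on the unit sphere of $\mathcal F^d$. For large $m$, therefore,
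$$\|F\|^2\le C\sum_{k\le k_0}\Big\|\frac1m\sum_{t\in\mathcal I}\chi_{k,t}F(t/m)\Big\|^2\le\frac Cm\big(\|Xv\|^2+\|v\|^2\big).$$
The three bounds together prove the lemma. ∎

**Proof of Theorem 5.1.** The function $\sin(2\pi ku)$ vanishes at $u=1/2$, so $|\chi_{k,t}-\chi_{k,t-1}|\le2\pi/(km)$ throughout $\mathcal I$. Since $1/\alpha_t\le Ct$ and $b_t$ is bounded, $|\chi_{k,t}|+|\chi^*_{k,t}|\le C/k$.

By Lemma A.4, the rows from the second sum in (5) contribute at most $C\sum_kk^{-2}/n$ to
$$\mathbb E\|\hat z-z\|^2+\mathbb E\|\hat X-X\|_F^2.$$
The rows from the first sum contribute at most $C\sum_t2^{-t}/n$, because $\Xi$ is Lipschitz and $\mathbb E\|\bar Y_t-G(\theta_t)\|^2\le C/n$. Thus
$$\Delta=\sup_{w\in\Omega}\|(\hat z-z)-(\hat X-X)w\|$$
satisfies $\mathbb E\Delta^2\le C/n$. Since $\hat\omega$ minimizes $Q$ and $z=X\omega$,
$$\|X(\hat\omega-\omega)\|\le\sqrt{Q(\hat\omega)}+\Delta\le\sqrt{Q(\omega)}+\Delta\le2\Delta.$$
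Lemma A.5 completes the proof. ∎

**Proof of Corollary 5.1.**

(a) By (9), Theorem 5.1 applies to both learners and gives $\mathbb E\|\hat\omega-\omega\|^2\le C/(n\nu_q(m))$. Their weights differ by $2\varepsilon_q$. The sequence $\nu_q(m)$ is nondecreasing and eventually positive, so $\nu_q(m)\asymp1+\nu_q(m)$ for large $m$.

(b) Letting $m\to\infty$ in (3) shows that $\ell_1,\dots,\ell_N$ vanish on $V_0$. For $v\perp V_0$ and large $m$, we have $\|v\|^2\le Cv^\top\Gamma_mv$. So (3) gives $m^{1-2\rho_j}\ell_j(v)^2\le Cv^\top\Gamma_mv$ for all $v$. Apply Theorem 5.1.

(c) Independence gives $\sum_{j\le q}\ell_j(v)^2\ge c\|v\|^2$. By (3), $1+\nu_q(m)\ge cm^{1-2\rho_q}$. Theorem 4.2 gives the reverse bound, and part (a) applies. ∎

### A.4 Proof of Proposition 7.1

Assumption 1 follows from Lemma 2.1 with $\varphi=I$, and Assumption 2 is immediate. The coordinates of the run evolve separately:
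$$\theta^{(i)}_{t+1}=\theta^{(i)}_t-\alpha_t\lambda_i\sin\theta^{(i)}_t.$$
Since $\alpha_t\lambda_i<1$ and $u/2\le\sin u\le u$ on $(0,1]$, we have
$$0<\theta^{(i)}_{t+1}\le(1-\alpha_t\lambda_i/2)\,\theta_t^{(i)}.$$
The run therefore converges to $0$, where the Hessian is $-\Lambda$. Also $\alpha_t\|\nabla^2_\theta J\|\le\lambda_d/A<1$. This verifies Assumption 3.

If $b=0$, the run is exciting and $N=d$. The first $d$ coordinates of $\psi$ are the functions $\sin\theta^{(i)}$, so $\ell_1,\dots,\ell_d$ are independent.

Suppose $b>0$. Rational independence gives nonresonance. The positive ratios $\theta^{(i)}_{t+1}/\theta^{(i)}_t$ equal
$$1-\mu_i/t+O\big(t^{-2}+t^{-1}(\theta^{(i)}_t)^2\big),$$
and the error terms are summable. Hence $t^{\mu_i}\theta_t^{(i)}$ has a positive limit. The operator $\mathcal L$ preserves polynomials in a single coordinate, so $y_i=x_i+O(x_i^2)$ depends only on $x_i$. Thus $\xi_i>0$ whenever $\mu_i<1/2$, and the run is exciting.

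For $j\ne d+1$, the $j$-th coordinate of $\psi$ equals $y^{\beta^j}$ plus proper monomial multiples of it in the same variables. All of these have a strictly larger value of $\rho$. The remaining coordinate equals a constant, plus $-\lambda_1y_1^2/2$, plus terms in $y_i^r$ with $r\ge2$ and $(i,r)\ne(1,2)$. These terms have $\rho=(r-1)\mu_i>\mu_1=\rho_{d+1}$.

Consequently the matrix $(\ell_i(e_j))_{i,j\le q}$ is triangular with nonzero diagonal, which proves independence. The codimension of $V$ is then $\min(q,N)$. The remaining claims follow from Theorem 4.3(a) and Corollary 5.1. ∎
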